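\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,titlesec}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\titleformat{\section}[block]{\normalfont\filcenter}{\large\Roman{section}.}{.7em}{\large\scshape}
\titleformat*{\paragraph}{\itshape\mdseries}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{\bfseries\scshape The singularity probability of Hadamard products of discrete sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
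\maketitle

\begin{abstract}
We determine the asymptotic probability that the $n\times n$ matrix $M=\bigodot_{i=1}^k\frac1{d_i}X^{(i)}X^{(i)\top}$ is singular, for every $2\le n\le d_1\cdots d_k$. Here $k\ge2$ is fixed, the dimensions $d_i\to\infty$ are comparable, and the $X^{(i)}$ are independent. Up to an invertible covariance, each has i.i.d.\ entries with a fixed, nonconstant, finitely supported law. To leading order, $M$ is singular only when a $2\times2$ principal minor vanishes. For random signs the probability is $(1+o(1))\binom n2 2^{k-d_1-\dots-d_k}$, including at the threshold $n=d_1\cdots d_k$.
\end{abstract}

\section{Introduction and main results}

The singularity problem for discrete random matrices goes back to Koml\'os \cite{Kom}. For a $d\times d$ matrix of independent signs, Kahn, Koml\'os and Szemer\'edi \cite{KKS} proved that the singularity probability is exponentially small. After improvements in \cite{TV,BVW}, Tikhomirov \cite{Tik} found the rate $(\frac12+o(1))^d$. Jain, Sah and Sawhney \cite{JSS} obtained exact asymptotics for finitely supported laws that are not uniform on their support. The asymptotics $(2+o(1))d^22^{-d}$ for signs were proved recently by Hu, Song and Wu \cite{HSW}; see also \cite{Xie} for rectangular matrices.

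Kernel methods lead to the same question for matrices with far less independence. Given independent $X^{(i)}\in\R^{n\times d_i}$, let
\[
M=\bigodot_{i=1}^k\frac1{d_i}X^{(i)}X^{(i)\top},\qquad N=d_1\cdots d_k,
\]
where $\odot$ is the entrywise product. This is a simplified model of the neural tangent kernel in the quadratic scaling \cite{BP}. Extending \cite{AB}, Benigni and Zaklani \cite{BZ} showed that, for $n/N\to\gamma$, its limiting eigenvalue distribution is that of a Gaussian Gram matrix with $N$ features. Such a limit does not decide whether $M$ is invertible, that is, whether the kernel can interpolate arbitrary labels. Since $\rank M\le N$, the hardest case is the interpolation threshold $n=N$.

Invertibility of $M$ is equivalent to linear independence of $n$ random product tensors. This was studied by Rudelson \cite{Rud} and by Vershynin \cite{Ver}, who obtained an exponentially small failure probability for equal dimensions and $n\le(1-\varepsilon)N$. For the related model of Boolean tensor powers, see \cite{ASW,BV} and the recent work of Luh \cite{Luh}, who proved independence with high probability at the threshold. To our knowledge, even the exponential rate of $\P(\det M=0)$ at the threshold has not been determined in the literature for any $k\ge2$. We find the exact asymptotics under the following assumptions.

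\begin{assumption}\label{as:law}
The integer $k\ge2$ is fixed, and $\pi_1,\dots,\pi_k$ are fixed finitely supported probability measures on $\R$, none of which is a point mass. We have $X^{(i)}=\Xi^{(i)}(\Sigma^{(i)})^{1/2}$, where $\Sigma^{(i)}$ is any positive definite matrix and the $\Xi^{(i)}\in\R^{n\times d_i}$ are independent, with i.i.d.\ entries of law $\pi_i$.
\end{assumption}

\begin{assumption}\label{as:dim}
We have $d:=\min_i d_i\to\infty$ and $\max_i d_i\le\alpha d$ for a fixed $\alpha$.
\end{assumption}

The answer is expressed through the probability that two samples coincide.

\begin{definition}
Let $\varsigma$ be the number of indices $i$ for which $\pi_i$ is symmetric about $0$, and let
\[
\chi=\prod_{i=1}^k\|\pi_i\|^{2d_i},\qquad\text{where}\quad\|\pi_i\|^2=\sum_x\pi_i(x)^2.
\]
Let $\mathcal E_n$ be the event that some $2\times2$ principal minor of $M$ vanishes, and let $\mathcal D_n=\{\det M=0\}\setminus\mathcal E_n$.
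\end{definition}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:law} and \ref{as:dim}, uniformly in $2\le n\le N$,
\begin{equation}\label{eq:main}
\P(\det M=0)=\big(1+O(N^{-2})\big)\left(n\sum_{i=1}^k\pi_i(0)^{d_i}+2^\varsigma\binom n2\chi\right).
\end{equation}
Moreover, there are constants $c,C>0$ such that, for large $d$,
\begin{equation}\label{eq:rest}
\P(\mathcal D_n)\le C\chi\quad\text{for }n\le N,\qquad\quad
\P(\mathcal D_n)\le e^{-cd}\chi\quad\text{for }n\le N-C.
\end{equation}
\end{theorem}

For example, if $X,Y$ are independent $d^2\times d$ matrices of uniform signs, then $XX^\top\odot YY^\top$ is singular with probability $(2+o(1))d^44^{-d}$.

The estimates \eqref{eq:rest} also count the classifiers that the product kernel realizes on the Boolean cube. Their number asymptotically attains the bound of Schl\"afli and Cover \cite{Cov} for points in general position. Related counts for linear and polynomial threshold functions are in \cite{Zue,Irm,BV}.

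\begin{corollary}\label{co:count}
Fix $k\ge2$, suppose Assumption \ref{as:dim} holds, and put $m=2^{d_1+\dots+d_k-k}$. The number of functions $\prod_i\{\pm1\}^{d_i}\to\{\pm1\}$ that are the sign of a $k$-linear form with no zero on this set is
\[
\big(1+O(N^{-1})\big)\,2\binom{m-1}{N-1}.
\]
\end{corollary}

The main new ingredient is an inequality in fixed dimension, valid for any finitely supported measure.

\begin{theorem}\label{th:geo}
Let $2\le A<r$ be integers, and let $\nu$ be a finitely supported measure on $\R^r$ of total mass at most $1$. Suppose that every $A$-dimensional linear subspace has mass at most $\kappa$, and every linear hyperplane has mass at most $\lambda$. Then
\[
\nu^{\otimes r}\{\det(x_1,\dots,x_r)=0\}\le C_r\big(\kappa+\lambda^{A+1}\big),
\]
where $C_r$ depends only on $r$.
\end{theorem}

This fails over finite fields, as the uniform measure on $\F_q^r$ shows when $A\le r-2$ and $q\to\infty$. Its proof rests on a bound for rich hyperplanes, Lemma \ref{le:rich}. That lemma improves both exponents in the theorem of Elekes and T\'oth \cite{ET} when low-dimensional subspaces are light. The use of cuttings for incidence bounds comes from \cite{CEG}, and incidence geometry was applied to Littlewood--Offord problems in \cite{Cos}.

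We treat all but boundedly many samples modulo a prime of size $e^{cd}$. This part adapts to tensors the arguments of Odlyzko \cite{Odl} and Hal\'asz \cite{Hal}, and the swapping method of \cite{KKS,TV}, which was used over finite fields in \cite{BVW,Map}. For a single sign matrix, exact asymptotics up to a bounded distance from the threshold already appear in \cite{KKS}. At the threshold these methods give only an unspecified exponential rate. We then apply Theorem \ref{th:geo} to the remaining samples, in the quotient by the span of the others, and this gives the exact asymptotics.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$. Constants $c,C>0$ may change from line to line and never depend on $d$ or $n$. Estimates on the random model hold for $d$ large in terms of all fixed parameters. The number $\theta<1$ is the largest mass of an atom of the $\pi_i$. A \emph{circuit} is a minimal linearly dependent family. The \emph{corank} of a family is its size minus its rank.

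\section{Proof of the main results}

Let $\xi_p^{(i)}$ be the $p$-th row of $\Xi^{(i)}$, and let $W$ be the $N\times n$ matrix with columns
\[
w_p=\xi^{(1)}_p\otimes\dots\otimes\xi^{(k)}_p .
\]
Then $M=\frac1NW^\top(\bigotimes_i\Sigma^{(i)})W$. Hence $M$ is singular exactly when the samples $w_1,\dots,w_n$ are linearly dependent, and $\mathcal E_n$ is the event that two of them are. We write $w$ for one sample and $\Omega$ for its finite set of possible values. The entries of $w$ lie in a fixed finite set $S^*$. Throughout, $d^2\le N\le(\alpha d)^k$.

We first prove Theorem \ref{th:geo}. We then estimate the probability of circuits according to their length.

\paragraph{Rich hyperplanes.}
An affine hyperplane \emph{crosses} a set if it meets the set without containing it. We use the weighted cutting lemma.

\begin{theorem}[\cite{CF,Mat}]\label{th:cut}
Consider finitely many affine hyperplanes in $\R^g$ with nonnegative weights, and let $R\ge1$. Then $\R^g$ can be covered by at most $C_gR^g$ convex cells such that the hyperplanes crossing any given cell carry at most a fraction $1/R$ of the total weight.
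\end{theorem}

The usual statement concerns interiors of possibly unbounded simplices. Our cells are all their relatively open faces: a hyperplane crossing a face also meets the interior of the simplex.

\begin{lemma}\label{le:rich}
Let $1\le A<j$ and $\varepsilon>0$. There are $\beta,C>0$, depending only on $j$ and $\varepsilon$, with the following property. Let $\nu$ be a finitely supported measure on $\R^{j+1}\setminus\{0\}$ of mass at most $1$, giving mass at most $\kappa>0$ to every $A$-dimensional subspace. Let $\tau=b\kappa$ with $b\ge1$. Let $\mathcal H$ be a finite family of linear hyperplanes such that
\[
\tau\le\nu(H)\le2\tau,\qquad \nu(H\cap H')\le\beta\tau\quad\text{for distinct }H,H'\in\mathcal H .
\]
Then
\[
|\mathcal H|\le C\tau^{-j}\Big(b^{\,\varepsilon-\frac{j-1}{j-A}}+\tau^A\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\mathcal H\ne\emptyset$, so that $\tau\le1$. We identify each hyperplane with a normal vector when speaking of spans or linear independence.

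A \emph{system} is a triple $(X,\mathcal G,E)$. Here $X$ is a subset of the support of $\nu$, $\mathcal G$ is a nonempty subfamily of $\mathcal H$, and $E$ is a set of pairs $(x,H)\in X\times\mathcal G$ with $x\in H$. The two members of such a pair are \emph{neighbors}. The \emph{degree} of $H$ is the mass of its set of neighbors. The system has \emph{rank at most $g$} if, for each $x$, the neighbors of $x$ span a space of dimension at most $g$.

We start from the system of all incidences, which has rank at most $j$ and degrees at least $\tau$. Put $J=\lceil j/\varepsilon\rceil$. We will perform at most $2J+j+1$ operations, each dividing the lower bound on the degrees by at most $8$. The current lower bound is therefore always of the form $\omega\tau$, with $\omega\ge\omega_0:=8^{-(2J+j+1)}$. We set $\beta=\omega_0^2/10$. There are two operations on a system of rank at most $g$.

\smallskip
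\emph{Cutting with parameter $R\ge1$.} Discard the points without neighbors, and let $U_x$ be the span of the neighbors of $x$. Choose a generic linear map $\phi:\R^{j+1}\to\R^{g+1}$, so that independent families of at most $g+1$ normals stay independent. For each $x$ we can then choose a linear hyperplane $h_x$ of $\R^{g+1}$ such that, for $H\in\mathcal G$,
\[
\phi(H)\in h_x\iff H\in U_x .
\]
In a generic affine chart of projective space, the $\phi(H)$ become points of $\R^g$ and the $h_x$ become affine hyperplanes. Give $h_x$ weight $\nu(x)$ and apply Theorem \ref{th:cut}. Some cell contains the images of a subfamily $\mathcal G'$ with $|\mathcal G'|\ge cR^{-g}|\mathcal G|$. If $|\mathcal G'|=1$, we stop the whole procedure.

Otherwise, let $X'$ be the set of $x$ for which $h_x$ crosses this cell. Then $\nu(X')\le\nu(X)/R$. If $x\notin X'$ has a neighbor in $\mathcal G'$, then $h_x$ contains the cell, so $x$ lies in every member of $\mathcal G'$. Since $|\mathcal G'|\ge2$, such points have total mass at most $\beta\tau$. The restriction to $X'\times\mathcal G'$ is thus a system with degrees at least $\omega\tau/2$.

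\smallskip
\emph{Splitting.} Put $\delta=\omega\tau/(2\nu(X))$. Call $x$ \emph{spread} if, for every subspace $U$ of dimension less than $g$, more than $\delta|\mathcal G|$ neighbors of $x$ lie outside $U$. For every other $x$, choose a subspace $U$ violating this condition and delete the pairs $(x,H)$ with $H\notin U$. The sum of the degrees decreases by at most $\omega\tau|\mathcal G|/2$.

Consequently, either the spread points or the other points contribute at least $\omega\tau|\mathcal G|/4$ to the remaining sum. Keep that part of $X$. As degrees never exceed $2\tau$, at least $\omega|\mathcal G|/16$ hyperplanes now have degree at least $\omega\tau/8$. Keep these hyperplanes. Either the new system has rank at most $g-1$, or all its points were spread. The first outcome is impossible when $g=1$.

\smallskip
\emph{The procedure.} Let $u=\min(1/\tau,b)$ and $R=u^{1/J}$. First cut with $g=j$ and parameter $1/(\tau u)$, which gives $\nu(X)\le\tau u$. Then perform $J$ rounds, unless the procedure stops earlier. In round $\ell$, split repeatedly until the spread outcome occurs, at some rank bound $g_\ell$, and then cut with parameter $R$. We have $j\ge g_1\ge g_2\ge\dots\ge1$.

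If all rounds are completed, then $\nu(X)\le\tau$. Any $m=\lceil2/\omega_0\rceil$ remaining hyperplanes would cover mass at least $(m\omega_0-m^2\beta/2)\tau>\tau$ in $X$. So in every case only boundedly many hyperplanes remain at the end.

Let $n_i$ be the number of rounds performed with $g_\ell\ge i$, and put $t_i=R^{n_i}/u$. Then $1\ge t_1\ge\dots\ge t_j$, and
\begin{equation}\label{eq:product}
|\mathcal H|\le C(\tau u)^{-j}\prod_\ell R^{g_\ell}=C\tau^{-j}t_1\cdots t_j .
\end{equation}
Let $s=j+1-A$, so that $2\le s\le j$. If $n_s=0$, the last $A$ factors $t_i$ equal $1/u$, and $|\mathcal H|\le C\tau^{-j}(b^{-A}+\tau^A)$. This suffices because $A\ge(j-1)/(j-A)$.

Suppose that $n_s\ge1$. Take a hyperplane $H_1$ of the system that is cut in the last round, and let $X_1$ be its set of neighbors. Then $\nu(X_1)\ge\omega_0\tau$, and the points of $X_1$ were spread in every round.

We construct $H_2,\dots,H_s$ inductively. In round $n_i$, the rank bound was at least $i$ and $\nu(X)\le\tau uR^{1-n_i}=\tau R/t_i$, so that $\delta\ge ct_i/R$. Apply the spread condition of that round with $U=\Span(H_1,\dots,H_{i-1})$, and average over $x\in X_{i-1}$. We find a hyperplane $H_i$, independent of the preceding ones, for which $X_i:=X_{i-1}\cap H_i$ satisfies
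\[
\nu(X_i)\ge c\,t_iR^{-1}\nu(X_{i-1}).
\]
The set $X_s$ lies in $H_1\cap\dots\cap H_s$, which has dimension $A$. Hence $\nu(X_s)\le\kappa$ and $t_2\cdots t_s\le CR^{s-1}/b$. Since the $t_i$ are nonincreasing,
\[
t_1\cdots t_j\le(t_2\cdots t_s)^{\frac{j-1}{s-1}}\le CR^{j-1}b^{-\frac{j-1}{j-A}} .
\]
Finally $R^{j-1}\le b^\varepsilon$, and \eqref{eq:product} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:geo}]
Removing the atom at $0$ changes the left side by at most $r\kappa$, so assume there is none. Take $\varepsilon=1/(2r)$, and choose $\beta\le1$ valid in Lemma \ref{le:rich} for all $j<r$.

Call a subspace $F$ \emph{balanced} if $\nu(F)>0$ and every proper subspace of $F$ has mass at most $\beta\nu(F)/2$. A balanced subspace is spanned by support points. By passing repeatedly to a subspace that violates the condition, we can assign to each $F$ of positive mass a balanced $F'\subset F$ with $\nu(F')\ge(\beta/2)^r\nu(F)$.

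In a dependent tuple, there is $j<r$ such that $x_1,\dots,x_j$ form a basis of a subspace $F$ containing $x_{j+1}$. Write $j'=\dim F'$. Some $j-j'$ of the basis vectors span $F$ modulo $F'$, and the other $j'+1$ of the vectors $x_1,\dots,x_{j+1}$ lie in $F$. The contribution of $F$ is therefore at most
\[
C_r\,\nu(F')^{j'+1}\,\nu^{\otimes(j-j')}\{F'+\Span(x_1,\dots,x_{j-j'})=F\}.
\]
For fixed $F'$ and $j$, these events are disjoint as $F$ varies. Thus
\begin{equation}\label{eq:balanced}
\nu^{\otimes r}\{\det=0\}\le C_r\sum_{j=1}^{r-1}\ \sum_{\substack{F\text{ balanced}\\ \dim F=j}}\nu(F)^{j+1}.
\end{equation}

The ordered bases of a balanced $j$-dimensional $F$ have measure at least $(\nu(F)/2)^j$. Hence $\sum_F\nu(F)^j\le2^j$, and the terms of \eqref{eq:balanced} with $\nu(F)\le\kappa$ contribute at most $C_r\kappa$. They include all terms with $j\le A$.

Now fix $j>A$ and $\tau=2^i\kappa\le\lambda$ with $i\ge0$. Consider the balanced $j$-dimensional subspaces with mass in $(\tau,2\tau]$. A generic linear map to $\R^{j+1}$ preserves the independence of every family of at most $j+1$ support points. It therefore sends these subspaces to distinct hyperplanes satisfying the hypotheses of Lemma \ref{le:rich}. Since $A\ge2$, we have $(j-1)/(j-A)\ge1+1/r$. Their contribution to \eqref{eq:balanced} is thus at most
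\[
C_r\big(\kappa\,2^{-i/(2r)}+\tau^{A+1}\big).
\]
Summing the two geometric series proves the theorem.
\end{proof}

\paragraph{Equidistribution modulo a prime.}
To apply Theorem \ref{th:geo}, we need a bound $\lambda\le e^{-cd}$, with any $c>0$, and a bound on $\kappa$ that is sharp up to a constant. Both will follow from estimates modulo a prime. We begin with a tensor version of Odlyzko's lemma.

\begin{lemma}\label{le:odl}
Over any field, let $w$ be a tensor product of $k\ge1$ vectors of dimensions $d_i\ge d$. Suppose that all their coordinates are independent and have atoms of mass at most $\theta<1$. If a subspace $V$ has codimension at least $\beta\prod_id_i$, then
\[
\P(w\in V)\le(2^k-1)\,\theta^{\beta d/2^k}.
\]
Every proper subspace has probability at most $\rho_0:=1-(1-\theta)^k$.
\end{lemma}

\begin{proof}
For $k=1$, a suitable set of $\dim V$ coordinates determines a vector of $V$. So the probability is at most $\theta^{\operatorname{codim}V}$.

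For $k\ge2$, write $w=u\otimes v$, where $u$ is the first factor and $v$ has dimension $N'$. View the elements of $V^\perp$ as $d_1\times N'$ matrices. Let $V_a$ be the space of $a$-th rows of those elements whose later rows vanish. Since $\sum_a\dim V_a=\dim V^\perp$, at least $\beta d_1/2$ indices satisfy $\dim V_a\ge\beta N'/2$.

By induction and Markov's inequality, $v$ is orthogonal to half or more of these spaces with probability at most $2(2^{k-1}-1)\theta^{\beta d/2^k}$. Whenever $v\not\perp V_a$, the condition $w\in V$ determines $u_a$ from $v,u_1,\dots,u_{a-1}$. For the remaining values of $v$, the conditional probability is therefore at most $\theta^{\beta d/4}$. Adding the two bounds proves the first claim.

For the second, contract a nonzero multilinear form with one factor at a time. At each step it stays nonzero with probability at least $1-\theta$.
\end{proof}

We use this bound in the form $2^ke^{-c_0\beta d}$. Until the end of Lemma \ref{le:circ}, $q\ge d$ is a prime, and each $\pi_i$ is transported to $\F_q$ by an arbitrary injection of its support. The constants do not depend on these injections.

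Write $w=u\otimes v$ as above, with $N'=N/d_1$. For $T\in\F_q^{d_1\times N'}$ and $a\in\F_q^{d_1}$, set
\[
\rho(T)=\P(\langle T,w\rangle=0),\qquad Y(T)=q\rho(T)-1,\qquad Y_1(a)=q\,\P(\langle a,u\rangle=0)-1 .
\]
Then $Y(T)=\E_vY_1(Tv)$. The next lemma transfers counting estimates from one factor to the whole tensor.

\begin{lemma}\label{le:count}
There is a constant $C_0$ with the following property. Let $\mathcal B\subset\F_q^{d_1}$ have density $b>0$, let $0<\sigma\le1$, and put $\beta=C_0\log(2/\sigma)/d$. The proportion of $T$ with $\P_v(Tv\in\mathcal B)\ge\sigma$ is at most $(2/\sigma)^{N'}b^{(1-\beta)N'}$.
\end{lemma}

\begin{proof}
We may assume $\beta<1$. Taking $C_0=(k+1)/c_0$ gives $2^ke^{-c_0\beta d}\le\sigma/2$. Draw $m=\lceil(1-\beta)N'\rceil$ independent copies of $v$. For each $T$ as in the statement, Lemma \ref{le:odl} shows that, with probability at least $(\sigma/2)^m$, these copies are linearly independent and are all mapped into $\mathcal B$.

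On the other hand, the proportion of $T$ mapping $m$ given linearly independent vectors into $\mathcal B$ is $b^m$. Double counting gives the result.
\end{proof}

For $0<\mu\le1/4$, let $u'\in\F_q^{d_1}$ have independent coordinates equal to $0,1,-1$ with probabilities $1-\mu,\mu/2,\mu/2$.

\begin{lemma}\label{le:fourier}
\emph{(a)} For every $B>0$ there is $\eta>0$ such that all but a proportion $qe^{-Bd_1}$ of the vectors $a$ satisfy $|Y_1(a)|\le qe^{-\eta d_1}$.

\emph{(b)} There are constants $\mu$ and $s_*$ such that every $a$ with at least $s_*$ nonzero coordinates satisfies $|Y_1(a)|\le\frac q{400}\P(\langle a,u'\rangle=0)$.
\end{lemma}

\begin{proof}
Let $f_a(t)=\sum_i\|ta_i/q\|_{\mathbb T}^2$, where $\|\cdot\|_{\mathbb T}$ is the distance to the nearest integer. Two distinct atoms of $\pi_1$, with difference $h$, bound its characteristic function at $t$ in modulus by $\exp(-c_1\|ht/q\|_{\mathbb T}^2)$, for a constant $0<c_1\le1$. Fourier inversion and a change of variable give
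\begin{equation}\label{eq:fourier}
|Y_1(a)|\le\sum_{t\ne0}e^{-c_1f_a(t)}.
\end{equation}

(a) If $f_a(t)\le\zeta^2d_1/2$, then at least half of the coordinates satisfy $\|ta_i/q\|_{\mathbb T}\le\zeta$. For fixed $t\ne0$, uniform $a$ and $q\ge1/\zeta\ge3$, this has probability at most $2^{d_1}(3\zeta)^{d_1/2}$. Choose $\zeta$ so that this is at most $e^{-Bd_1}$, take a union bound over $t$, and use \eqref{eq:fourier}.

(b) Put $Q=q\,\P(\langle a,u'\rangle=0)$ and $S_x=\{t:f_a(t)\le x\}$. Let $\ell\ge1$ be an integer and $\mu=c_1/(80\ell^2)$. We have $1-\mu(1-\cos2\pi y)\ge e^{-40\mu\|y\|_{\mathbb T}^2}$. Fourier inversion therefore gives $Q\ge\sum_te^{-40\mu f_a(t)}$, and hence
\[
|S_x|\le|S_{\ell^2x}|\le Qe^{c_1x/2}.
\]
Since $\sqrt{f_a}$ is subadditive, $S_{\ell^2x}$ contains the $\ell$-fold sumset of $S_x$. The average of $f_a$ over $\F_q$ is at least $s_*/20$, so $S_{\ell^2x}\ne\F_q$ when $\ell^2x<s_*/20$. In this range the Cauchy--Davenport inequality gives $\ell(|S_x|-1)\le|S_{\ell^2x}|$. By \eqref{eq:fourier},
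\[
|Y_1(a)|\le c_1\int_0^\infty e^{-c_1x}(|S_x|-1)\,\mathrm dx\le Q\Big(\frac2\ell+2e^{-c_1s_*/(40\ell^2)}\Big).
\]
Choose first $\ell$ and then $s_*$ large.
\end{proof}

For $m\le N$, let $E_T^m$ be the event that $w_1,\dots,w_m$ are linearly independent over $\F_q$ and orthogonal to $T$. Counting the normals of their span gives
\begin{equation}\label{eq:normals}
\sum_T\P(E^m_T)\le q^{N-m}.
\end{equation}
Tensors $T$ that are not equidistributed make up a very small part of this sum.

\begin{proposition}\label{pr:equi}
Let $B\ge1$. For all sufficiently small $c>0$, the following statements hold for primes $d\le q\le e^{cd}$.

\emph{(a)} The proportion of $T$ with $|Y(T)|>e^{-cd}$ is at most $e^{-BN}$.

\emph{(b)} For $N/2\le m\le N$,
\[
\sum_{T\ne0,\ |Y(T)|>e^{-cd}}\P(E^m_T)\le q^{N-m}e^{-cN}.
\]
\end{proposition}

\begin{proof}
(a) Let $\mathcal B$ be the exceptional set of Lemma \ref{le:fourier}(a) with parameter $2B+3$. For small $c$, its density is at most $e^{-(2B+2)d_1}$, and $|Y_1|\le e^{-2cd}$ outside it. Since $|Y_1|\le q$ everywhere, $|Y(T)|>e^{-cd}$ implies $\P_v(Tv\in\mathcal B)\ge e^{-3cd}$.

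Apply Lemma \ref{le:count} with $\sigma=e^{-3cd}$. For small $c$ we have $\beta\le1/2$ and $(2/\sigma)^{N'}\le e^N$. The proportion is therefore at most $e^Ne^{-(B+1)N}$.

(b) By (a), the tensors in the sum with $\rho(T)\le2/q$ contribute at most
\[
q^Ne^{-N}(2/q)^m\le q^{N-m}(2/e)^N .
\]
For the others, take $\mu,s_*$ from Lemma \ref{le:fourier}(b). Let $\rho'(T)=\P(\langle T,u'\otimes v\rangle=0)$, and let $\sigma(T)$ be the probability that $Tv$ has fewer than $s_*$ nonzero coordinates. Averaging that lemma over $v$ gives
\[
\tfrac12\rho(T)\le\rho(T)-1/q\le\tfrac1{400}\rho'(T)+\sigma(T).
\]
So $\rho(T)\le4\sigma(T)$ or $\rho(T)\le\rho'(T)/100$.

\emph{First case: $\rho(T)\le4\sigma(T)$.} At most $(d_1q)^{s_*}$ vectors have fewer than $s_*$ nonzero coordinates. By Lemma \ref{le:count}, the number of $T$ with $\sigma(T)\ge\sigma$ is at most
\[
(2/\sigma)^{N'}(d_1q)^{s_*N'}q^{\beta N}\le(2/\sigma)^{C_1cN},\qquad C_1=1+3s_*+C_0 .
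\]
Nonzero tensors satisfy $\rho(T)\le\rho_0$ by Lemma \ref{le:odl}. Group them according to $\rho_0^{i+1}<\rho(T)\le\rho_0^i$, and use $\P(E_T^m)\le\rho(T)^{N/2}$. For small $c$, their contribution is at most
\[
\sum_{i\ge1}\big(8\rho_0^{-i-1}\big)^{C_1cN}\rho_0^{iN/2}\le\sum_{i\ge1}\rho_0^{iN/4}\le2\rho_0^{N/4}.
\]

\emph{Second case: $\rho(T)\le\rho'(T)/100$.} Let $h=\lfloor N/2\rfloor$, and take fresh independent copies $w_1',\dots,w_h'$ of $u'\otimes v$. Lemma \ref{le:odl} applies to them with $\max(\theta,1-\mu)$ in place of $\theta$. For small $c$, it shows that each lies in a given subspace of dimension less than $h$ with probability at most $1/q\le\rho'(T)/2$. They are therefore linearly independent and orthogonal to $T$ with probability at least $(\rho'(T)/2)^h$.

If $E_T^m$ also occurs, some $m-h$ of the $w_p$ extend $w_1',\dots,w_h'$ to an independent family, and the other $h$ are orthogonal to $T$. Let $E_T'$ be the event that $w_1',\dots,w_h',w_1,\dots,w_{m-h}$ are linearly independent and orthogonal to $T$. A union bound gives
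\[
\P(E_T^m)\,(\rho'(T)/2)^h\le\binom mh\rho(T)^h\,\P(E_T').
\]
As in \eqref{eq:normals}, $\sum_T\P(E_T')\le q^{N-m}$. This case thus contributes at most $2^N50^{-h}q^{N-m}$. Adding the three contributions proves (b).
\end{proof}

\paragraph{Long circuits.}
Let $\gamma_s$ be the probability that $w_1,\dots,w_s$ form a circuit over $\F_q$.

\begin{lemma}\label{le:circ}
There is $c_*>0$ such that, for primes $e^{c_*d/2}\le q\le e^{c_*d}$ and $1\le s\le N$,
\[
\binom Ns\gamma_s\le e^{-c_*d\min(s,N-s)/4}+e^{-c_*N}.
\]
\end{lemma}

\begin{proof}
For any subspace $V\subset\F_q^N$, orthogonality of characters gives a form of the MacWilliams identity:
\begin{equation}\label{eq:mac}
\E\,\#\Big\{a\in(\F_q\setminus\{0\})^j:\sum_{p=1}^ja_pw_p\in V\Big\}=\avg_{T\in V^\perp}Y(T)^j .
\end{equation}
Fix $c_2\le1$ for which Proposition \ref{pr:equi}(b) holds. Fix $0<\beta\le1/4$ such that $\binom Nr\le e^{c_2N/6}$ for $r\le\beta N$. Finally, choose $c_*\le\min(c_2/7,c_0\beta/4)$ for which Proposition \ref{pr:equi} holds with $B=6/\beta$.

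Suppose first that $s=N-r$ with $r\le\beta N$. Put $j=\lfloor N/(2d)\rfloor$ and $m=s-j\ge N/2$. In a circuit, the first $m$ vectors are independent. Modulo their span, the last $j$ satisfy a relation with all coefficients nonzero. By \eqref{eq:mac},
\[
\gamma_s\le q^{-(r+j)}\sum_T|Y(T)|^j\,\P(E_T^m)\le q^{-r}+e^{-c_2dj}+q^je^{-c_2N}.
\]
The first term comes from $T=0$. The second comes from $|Y(T)|\le e^{-c_2d}$, by \eqref{eq:normals}. The third comes from the remaining tensors, by Proposition \ref{pr:equi}(b). Each of the last two terms is at most $e^{-c_2N/3}$. Hence $\binom Ns\gamma_s\le(N/q)^r+2e^{-c_2N/6}$, which suffices.

Suppose next that $s\le(1-\beta)N$, and put $m=\lfloor(1-\beta/2)N\rfloor$. The same character computation shows that $\avg_T(1+Y(T))^m$ is the expected number of linear relations among $m$ samples, including the zero relation. This number is multiplied by $q$ each time a sample falls in the span of the earlier ones. Lemma \ref{le:odl} therefore gives
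\[
\avg_T(1+Y(T))^m\le\big(1+q2^ke^{-c_0\beta d/2}\big)^N\le2 .
\]
As $Y\ge-1$, we obtain $\avg_T|Y(T)|^m\le3$. Now use \eqref{eq:mac} with $V=\{0\}$, and apply H\"older's inequality on the exceptional set of Proposition \ref{pr:equi}(a). Since $1-s/m\ge\beta/3$,
\[
\gamma_s\le e^{-c_*ds}+3e^{-BN(1-s/m)}\le e^{-c_*ds}+3e^{-2N}.
\]
Multiplying by $\binom Ns\le\min(N^s,2^N)$ finishes the proof.
\end{proof}

We return to real samples by means of the following consequence of the Chebotarev density theorem. When the supports are integral, ordinary reduction modulo a large prime is enough.

\begin{theorem}[\cite{VWW}]\label{th:map}
Let $S\subset\R$ and $\mathcal L\subset\mathbb Z[S]\setminus\{0\}$ be finite. For a set of primes $q$ of positive relative density, there is a ring homomorphism $\mathbb Z[S]\to\F_q$ that vanishes at no element of $\mathcal L$.
\end{theorem}

\begin{proposition}\label{pr:long}
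Put $c_3=c_*/3$. For every $L>0$ there is an integer $s_0$ such that, over $\R$, each of the following events has probability at most $e^{-Ld}$.

\emph{(a)} The family $w_1,\dots,w_{N-s_0}$ contains a circuit of length greater than $s_0$.

\emph{(b)} For any given fixed $r\ge s_0$: the samples $w_1,\dots,w_{N-r}$ are linearly independent and lie in some hyperplane $H$ with $\P(w\in H)>e^{-c_3d}$.
\end{proposition}

\begin{proof}
Take $s_0\ge4(L+1)/c_*$. Let $S$ be the union of the supports of the $\pi_i$. Let $\mathcal L$ consist of the nonzero differences of elements of $S$, and of the nonzero determinants of size at most $s_0$ with entries in $S^*$. For large $d$, Theorem \ref{th:map} provides a reduction modulo a prime $q\in[e^{c_*d/2},e^{c_*d}]$.

This reduction does not increase the rank of any family in $\Omega$, and it preserves the rank of families of size at most $s_0$. By Lemma \ref{le:circ}, outside an event of probability $\frac12e^{-Ld}$, the first $N-s_0$ samples contain no circuit over $\F_q$ of length greater than $s_0$. Every subfamily that is dependent modulo $q$ then contains a real dependent subfamily of size at most $s_0$. This proves (a).

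It also shows that, outside the same event, the samples in (b) are independent modulo $q$. The reduction of $\Omega\cap H$ is orthogonal to some $T\ne0$. We have $\rho(T)>e^{-c_3d}>2/q$, so $Y(T)>1$. By Proposition \ref{pr:equi}(b), such a normal exists with probability at most $q^re^{-c_*N}$. Since $N\ge d^2$, this is at most $\frac12e^{-Ld}$.
\end{proof}

\paragraph{Short circuits.}
Circuits of length one and two give the main term, and other circuits of bounded length are negligible.

\begin{lemma}\label{le:short}
We have $\P(w_1=w_2\ne0)\le C\chi$ and, uniformly in $2\le n\le N$,
\[
\P(\mathcal E_n)=\big(1+O(e^{-cd})\big)\Big(n\sum_i\pi_i(0)^{d_i}+2^\varsigma\binom n2\chi\Big).
\]
For every fixed $s\ge3$ there is $c>0$ such that $w_1,\dots,w_s$ form a circuit with probability at most $e^{-cd}\chi$.
\end{lemma}

\begin{proof}
The event $\{w_p=0\}$ has probability $(1+O(e^{-cd}))\sum_i\pi_i(0)^{d_i}$.

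Two nonzero samples are proportional exactly when their rows are proportional in every factor. Only finitely many ratios $a\ne0$ can occur. By Cauchy--Schwarz, $\sum_x\pi_i(x)\pi_i(ax)\le\|\pi_i\|^2$. Equality holds exactly when $a=1$, or when $a=-1$ and $\pi_i$ is symmetric. Also $\pi_i(0)^2<\|\pi_i\|^2$. Hence two given samples are nonzero and proportional with probability $(1+O(e^{-cd}))2^\varsigma\chi$.

Take two distinct events of these two kinds. Either they are disjoint, or one of them involves a sample that the other does not. Conditionally on all other samples, that event has probability at most $e^{-cd}$. There are at most $N^2$ events in all, so the Bonferroni inequalities give the formula for $\P(\mathcal E_n)$.

Now suppose that $w_1,\dots,w_s$ form a circuit with $s\ge3$. All the rows involved are nonzero. Contracting the relation with generic linear forms in all factors but the $i$-th gives
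\[
\sum_{p=1}^sa_p\xi_p^{(i)}=0,\qquad a_1\cdots a_s\ne0.
\]
The columns of this $s\times d_i$ array span one of finitely many subspaces of $\R^s$. So $a$ can be chosen from a finite list that does not depend on $d$.

Let $\zeta_1,\dots,\zeta_s$ be i.i.d.\ with law $\pi_i$. By Cauchy--Schwarz, $\P(a_1\zeta_1+a_2\zeta_2=y)\le\|\pi_i\|^2$. Equality forces $a_1\zeta_1$ and $y-a_2\zeta_2$ to have the same law, which determines $y$. Since $\sum_{p\ge3}a_p\zeta_p$ is not constant, we get $\P(\sum_pa_p\zeta_p=0)<\|\pi_i\|^2$. A union bound over the list, and the independence of columns and factors, prove the last claim.
\end{proof}

\paragraph{The last samples.}
It remains to control the low-dimensional subspaces of the quotient by the span of $N-r$ samples.

\begin{lemma}\label{le:flats}
For all $A\ge1$ and $L>0$, there are $r_0$ and $K$ such that, for each fixed $r\ge r_0$, the following holds with probability at least $1-e^{-Ld}$. For all $y_1,\dots,y_A\in\Omega$, the space
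\[
\Span(w_1,\dots,w_{N-r},y_1,\dots,y_A)
\]
contains at most $K$ elements of $\Omega$ that are not multiples of one of $w_1,\dots,w_{N-r}$.
\end{lemma}

\begin{proof}
Every element of $\Omega$ has probability at least $e^{-C_2d}$ for some constant $C_2$. Take $s_0$ from Proposition \ref{pr:long} with parameter $L+1+C_2(A+1)$, and let $r_0=s_0+A+1$. We exclude two events.

The first is that, for some $y_0,\dots,y_A\in\Omega$, the family $w_1,\dots,w_{N-r},y_0,\dots,y_A$ contains a circuit of length greater than $s_0$. On this event, the next $A+1$ samples equal such a choice with conditional probability at least $e^{-C_2(A+1)d}$. By Proposition \ref{pr:long}(a), the event has probability at most $e^{-(L+1)d}$.

Next choose an integer $\ell$ with $\theta^\ell\le e^{-L-2}$, and put $s_1=(2A+2\ell+1)s_0$. The second event is that, in factor $1$ or $2$, some family of at most $s_1$ rows has corank greater than $\ell$. A row lies in a given subspace of dimension at most $s_1$ with probability at most $\theta^{d-s_1}$. So this event has probability at most $CN^{s_1}\theta^{\ell(d-s_1)}\le e^{-(L+1)d}$.

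Assume that neither event occurs. Fix $y_1,\dots,y_A$, together with factorizations $y_a=\bigotimes_iy_a^{(i)}$. For $Z\subset[N-r]$ and $i\in\{1,2\}$, put
\[
U_i(Z)=\Span\big(y_1^{(i)},\dots,y_A^{(i)},(\xi_p^{(i)})_{p\in Z}\big).
\]
Start with $Z=\emptyset$. Whenever a set $I$ of at most $s_0$ indices outside $Z$ has $(\xi_p^{(i)})_{p\in I}$ dependent modulo $U_i(Z)$, for $i=1$ or $2$, add $I$ to $Z$. Each addition increases, for one $i$, the corank of $(\xi_p^{(i)})_{p\in Z}$ modulo $U_i(\emptyset)$. These two coranks never decrease, and they are at most $A+\ell$ while $|Z|\le s_1$. The procedure therefore stops after at most $2(A+\ell)$ additions, with $|Z|\le s_1$.

Let $F=\Span(y_1,\dots,y_A,(w_p)_{p\in Z})$, and let $y_0\in\Omega$ belong to the space in the statement. Since there are no long circuits, we can write
\[
y_0=z+\sum_{p\in I}a_pw_p,\qquad z\in F,\quad I\cap Z=\emptyset,\quad|I|\le s_0,\quad a_pw_p\ne0 .
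\]
View these tensors as $d_1\times N'$ matrices, with $w_p=\xi_p^{(1)}v_p^\top$. The column space of $z$ lies in $U_1(Z)$, and its row space lies in $U_2(Z)\otimes\R^{N'/d_2}$. By the choice of $Z$, the vectors $(\xi_p^{(1)})_{p\in I}$ are independent modulo the first space, and the vectors $(v_p)_{p\in I}$ are independent modulo the second. Consequently
\[
1\ge\rank y_0=\rank z+|I|.
\]
So either $y_0$ is a multiple of one sample, or $y_0\in F$. A vector of $F$ is determined by $\dim F$ of its coordinates. Hence $F$ contains at most $K:=|S^*|^{A+s_1}$ elements of $\Omega$.
\end{proof}

The main theorem now follows by combining these estimates with Theorem \ref{th:geo}.

\begin{proof}[Proof of Theorem \ref{th:main}]
By Assumption \ref{as:dim}, we can fix $L$ with $e^{-Ld}\le e^{-d}\chi$. Take the corresponding $s_0$ from Proposition \ref{pr:long}. On $\mathcal D_n$ there is a circuit of length at least $3$. Proposition \ref{pr:long}(a) handles lengths greater than $s_0$. Lemma \ref{le:short}, with a union bound over polynomially many subfamilies, handles the others. Thus
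\begin{equation}\label{eq:rect}
\P(\mathcal D_n)\le e^{-cd}\chi\qquad\text{for }n\le N-s_0 .
\end{equation}

Conditionally on $\mathcal D_n$, the event $\mathcal E_N$ has probability at most $N^2e^{-cd}\le1/2$. So $\P(\mathcal D_n)\le2\P(\mathcal D_N)$, and it is enough to prove that $\P(\mathcal D_N)\le C\chi$.

Choose $A\ge2$ with $c_3(A+1)\ge L$. Then fix $r>A$ large enough for \eqref{eq:rect}, Proposition \ref{pr:long}(b) and Lemma \ref{le:flats} to apply to the first $N-r$ samples.

Put $\chi'=\P(w_1=w_2\ne0)$, and call $y\in\Omega$ \emph{light} if $y\ne0$ and $\P(w=y)\le4\chi'$. By Markov's inequality, $w$ is light with probability at least $\frac34-\P(w=0)\ge\frac23$. Except with probability $e^{-cN}$, at least half of the $N$ samples are therefore light. Since $\mathcal D_N$ is invariant under permutations of the samples,
\begin{equation}\label{eq:light}
\P(\mathcal D_N)\le3^r\,\P(\mathcal D_N,\ \text{the last $r$ samples are light})+e^{-cN}.
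\end{equation}

Condition on $w_1,\dots,w_{N-r}$, and let $V$ be their span. By \eqref{eq:rect}, the case in which they are dependent contributes at most $e^{-cd}\chi$ to the probability on the right of \eqref{eq:light}. At a further cost $2e^{-Ld}$, we may assume that every hyperplane containing $V$ has probability at most $e^{-c_3d}$, and that the conclusion of Lemma \ref{le:flats} holds.

Restrict the law of $w$ to the light tensors that are not multiples of any of $w_1,\dots,w_{N-r}$. Let $\nu$ be the image of this measure in $\R^N/V\cong\R^r$. The conditional probability of the event on the right of \eqref{eq:light} is at most $\nu^{\otimes r}\{\det=0\}$.

The support points of $\nu$ in an $A$-dimensional subspace are spanned by at most $A$ of them. By Lemma \ref{le:flats}, that subspace has mass at most $4K\chi'$. Theorem \ref{th:geo} now gives
\[
\nu^{\otimes r}\{\det=0\}\le C_r\big(4K\chi'+e^{-c_3(A+1)d}\big)\le C\chi ,
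\]
where $\chi'\le C\chi$ by Lemma \ref{le:short}. As $e^{-cN}=o(\chi)$, this proves \eqref{eq:rest}.

In both ranges of \eqref{eq:rest} we have $\P(\mathcal D_n)=O(N^{-2})\binom n2\chi$. Since $\P(\det M=0)=\P(\mathcal E_n)+\P(\mathcal D_n)$, Lemma \ref{le:short} gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:count}]
Take all $\pi_i$ uniform on $\{\pm1\}$. Up to sign, $w$ is uniform on a set of $m$ points, and $m\chi=2^{-k}$. The functions to be counted correspond to the regions cut out by the $m$ hyperplanes orthogonal to these points. By \cite{Cov}, their number $\mathcal N$ is at most
\[
2\sum_{j<N}\binom{m-1}j=\big(1+O(N/m)\big)\,2\binom{m-1}{N-1}.
\]

For the lower bound we count flags, as in \cite{Irm}. Given an ordering of the points, a broken circuit is a circuit with its least element removed. By the theorems of Whitney and Zaslavsky, $\mathcal N$ is the number of subsets containing no broken circuit \cite{Sta}.

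For an independent sequence $b_1,\dots,b_j$, let $F_i$ be the set of points in $\Span(b_1,\dots,b_i)$. If $b_i=\min F_i$ for every $i$, then the sequence is decreasing and contains no broken circuit. Under a uniformly random ordering, this happens with probability $\prod_{i\le j}|F_i|^{-1}$.

We sum over the independent sequences of lengths $N-1$ and $N$, and use $|F_N|=m$. With $F_i$ now generated by $w_1,\dots,w_i$, this gives
\[
\mathcal N\ge\frac{2m^{N-1}}{(N-1)!}\,\E\Big[\mathbf 1_{\{w_1,\dots,w_N\text{ independent}\}}\prod_{i<N}\frac i{|F_i|}\Big].
\]
The product is at least $1-\sum_{i<N}(|F_i|-i)/i$. Moreover,
\[
\E\big[(|F_i|-i)\,\mathbf 1_{\{w_1,\dots,w_i\text{ independent}\}}\big]\le m\,\P(\mathcal D_{i+1}).
\]
By \eqref{eq:rest}, the right side is at most $e^{-cd}$ for $i+1\le N-C$, and it is bounded for the remaining $i$. Also, $w_1,\dots,w_N$ are dependent with exponentially small probability. The expectation in the bound for $\mathcal N$ is therefore $1-O(N^{-1})$. Since $m^{N-1}/(N-1)!\ge\binom{m-1}{N-1}$, the result follows.
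\end{proof}

\end{document}
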